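\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm, url}

\def\bZ{\mathbb Z}
\def\bC{\mathbb C}
\def\bR{\mathbb R}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\cL{\mathcal L}
\def\al{\alpha}
\def\be{\beta}
\def\ep{\epsilon}
\def\lm{\lambda}
\def\one{\mathbf 1}
\DeclareMathOperator\He{He}
\DeclareMathOperator\sinc{sinc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[R\'enyi entropy over adder MAC]{Maximum R\'enyi entropy over adder MAC\\ with a common codebook}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X^{(h)}$ be the sum over $\bZ$ of $h$ independent copies of a random vector $X\in\{0,1\}^n$. This is the output of the adder multiple-access channel (MAC) when $h$ users share a codebook. Gu conjectured that the uniform distribution maximizes the R\'enyi entropy $H_\al(X^{(h)})$ for all orders $\al\le 2$. For $1<\al<2$, only local optimality was known, and only for $h=2$.

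We prove the following results.
\begin{enumerate}
\item For $1<\al\le 2$, the conjecture holds for $h=2$ and $h=3$ in every dimension.
\item For $1<\al\le2$ and every $h$ and $n$, it holds up to one extra user: $H_\al(X^{(h)})$ is at most the R\'enyi entropy of a sum of $h+1$ independent uniform vectors. The error is $O(1/h)$ per coordinate.
\item For every $\al>2$ and all large $h$, a noisy simplex code beats the uniform distribution by an amount per coordinate that does not depend on $h$.
\end{enumerate}
As an application, for list-size moments of order at most one, we determine the listsize capacity of the adder MAC with a common codebook. The result is exact for two and three users, and within $O(1/h)$ in sum rate for $h$ users.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
\subsection{Overview}
In the adder MAC, each of $h$ users sends a word in $\{0,1\}^n$ and the receiver sees the sum of these words in $\bZ^n$. Suppose that the users draw their words independently from one distribution, for instance the uniform distribution on a shared codebook. The output is then $X^{(h)}=X_1+\cdots+X_h$, where the $X_j$ are independent copies of some $X\in\{0,1\}^n$. The R\'enyi entropies of the output measure how often different inputs collide. We study
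\[
M_\al(h)=\sup_{n\ge1}\ \max_{X\in\{0,1\}^n}\frac{H_\al(X^{(h)})}{n}.
\]
Taking $X$ uniform shows that $M_\al(h)$ is at least
\[
b_\al(h)=H_\al\big(B(h,\tfrac12)\big),
\]
the R\'enyi entropy of the binomial distribution. The question is whether any other distribution, with arbitrary dependence among its coordinates, can do better.

Gu \cite{Gu18} came to this question while trying to improve random coding for $B_h$-codes, in which every sum of $h$ codewords determines its summands. He showed that random coding with block distributions achieves every rate below $M_2(h)/(2h-1)$. A proposition of Polyanskiy \cite[Proposition 3.8]{Gu18} states that $M_2(h)=b_2(h)$, so nothing is gained there. Subadditivity of Shannon entropy leads to $M_1(h)=b_1(h)$. Gu conjectured \cite[Conjecture 5.4]{Gu18} that
\begin{equation}\label{EqConj}
M_\al(h)=b_\al(h)\qquad\text{for all } h\ge2\text{ and }0\le\al\le2,
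\end{equation}
and he singled out the case $h=2$. In that case he proved that the uniform distribution is a local maximum for $\al\le 2$, and that it is not optimal in some dimension for each $\al>2$.

This paper concerns the orders $\al>1$. Between $1$ and $2$ neither known proof applies, since R\'enyi entropy is not subadditive and there is no Parseval identity. A proof must also use that the users have the same distribution, because otherwise the statement is false for every $1<\al<\infty$ (Proposition \ref{PropPerturb}). As far as we know, the best upper bound in this range was $M_\al(h)\le b_1(h)$. Its distance from $b_\al(h)$ tends to a positive constant as $h\to\infty$.

Our results are as follows.
\begin{enumerate}
\item For $1<\al\le2$ and $h\in\{2,3\}$ we prove \eqref{EqConj}, with a stability estimate showing that the uniform distribution is the only maximizer (Theorem \ref{ThmSmall}).
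\item For $1<\al\le2$ and every $h\ge2$ we prove (Theorem \ref{ThmAll})
\[
b_\al(h)\le M_\al(h)\le b_\al(h+1).
\]
\item For $2<\al<\infty$ we prove that $M_\al(h)>b_\al(h)$ for every $h\ge 2$ (Proposition \ref{PropPerturb}). For $2<\al\le\infty$ the difference stays bounded away from zero as $h\to\infty$ (Theorem \ref{ThmGap}). Thus, among the orders $\al>1$,
\[
\lim_{h\to\infty}\big(M_\al(h)-b_\al(h)\big)=0\quad\text{if and only if}\quad \al\le2 .
\]
\item For $0<s\le1$, we consider codebooks for which the $s$-th moment of the number of multisets consistent with the output tends to one. Their optimal sum rate is $b_{1+s}(h)$ for $h\in\{2,3\}$, and lies between $b_{1+s}(h)$ and $b_{1+s}(h+1)$ for every $h$ (Theorem \ref{ThmList}).
\end{enumerate}
We do not obtain the exact equality \eqref{EqConj} for $h\ge4$ and $1<\al<2$. Remark \ref{RmkFour} shows where the method stops. Orders below one are not treated here.

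The two upper bounds have a common plan. A linear inequality that tensorizes bounds the $\ell^\al$ norm of the output distribution from below by a weighted norm of its generating function. That generating function is an $h$-th power, so the weighted norm is convex in the law of $X$, and the uniform law minimizes it. The difficulty is to find a weight for which the linear inequality is tight, or nearly tight, at the binomial distribution.

\subsection{Related work}
The random coding bounds for $B_h$-codes go back to D'yachkov and Rykov \cite{DR81} and Poltyrev \cite{Pol87}. Ajjanagadde and Polyanskiy \cite{AP15} conjectured that uniform inputs maximize $H_\al(X+Y)$ for $\al\le1$, where $X$ and $Y$ may have different laws. Their aim was a finite-blocklength converse for the adder MAC. Such converses were later obtained by other methods by Kosut \cite{Kos22} and by Yavas and Tan \cite{YT26}. For zero-error codes with two different codebooks, see the recent bounds of Zhang \cite{Zha26} and Yu \cite{Yu26}.

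The closest earlier work is \cite{Gu18}. The convexity step in our upper bounds is a weighted form of Polyanskiy's argument there, and Proposition \ref{PropPerturb}(1) extends the parity perturbation of \cite[Proposition 5.6]{Gu18} from two users to any number. Evaluating at imaginary points and tensorizing by Minkowski's inequality are ideas from Beckner's proof of the sharp Hausdorff--Young inequality \cite{Bec75}. Sharp convolution inequalities on $\{0,1\}^n$ with constant one were found in \cite{BIMP25} and \cite{CKS25}. They bound the entropy of a sum from below, which is the opposite direction to ours.

Bobkov and Marsiglietti \cite{BM18} expanded the R\'enyi entropy in the one-dimensional central limit theorem. In their expansion the coefficient of the squared skewness changes sign at $\al=2$. This sign change drives Theorem \ref{ThmGap}. Our construction keeps a constant amount of skewness per coordinate after $h$ vectors are added, by letting the dimension grow with $h$.

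Gaitan and Madrid \cite{GM25} solved the problem for $\al=\infty$ and $n=1$. Theorem 2.2 of their preprint asserts that the one-dimensional constant tensorizes, which would contradict Theorem \ref{ThmGap}. That assertion fails already for $h=2$ and $n=3$. If $f$ is uniform on the Sidon set $\{000,100,010,001,111\}$, then $\|f*f\|_\infty=2/25<(4/9)^3$. Their one-dimensional theorem is not affected.

\section{Preliminaries}
\subsection{Definitions}
We write $\log$ for the logarithm to base $2$ and $\ln$ for the natural logarithm. For $1<\al<\infty$ put
\[
\be=\al-1,\qquad q=\frac{\al}{\al-1},\qquad c_\al=\frac\pi2\,\al^{1/\be}.
\]
For $\al=\infty$ put $q=1$ and $c_\infty=\pi/2$.

\begin{defn}
For $1<\al\le\infty$, the R\'enyi entropy of a discrete random variable $Z$ with mass function $P$ is $H_\al(Z)=-q\log\|P\|_\al$.
\end{defn}

\begin{defn}
Let $p_h(k)=2^{-h}\binom hk$ for $0\le k\le h$. For finite $\al$, the tilted binomial distribution is $Q(k)=p_h(k)^\al/\|p_h\|_\al^\al$. We often use the centered variable $y=h-2k$ in place of $k$.
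\end{defn}

If $P=p_h^{\otimes n}L$ on $\{0,\ldots,h\}^n$, then
\begin{equation}\label{EqTilt}
\|P\|_\al=\|p_h\|_\al^n\,\|L\|_{L^\al(Q^{\otimes n})}.
\end{equation}
The centered Gaussian density of variance $v$ is denoted by $\varphi_v$, and $\varphi=\varphi_1$. A direct computation gives $-q\log\|\varphi\|_\al=\frac12\log(4c_\al)$.

\subsection{Results from analysis and probability}
We use four classical theorems.

\begin{thm}[Nelson \cite{Nel73}]\label{ThmNelson}
Let $G$ be standard Gaussian, $r\ge2$ and $a,b,c\in\bR$. Then
\[
\Big\|a+bG+c\,\frac{G^2-1}{\sqrt2}\Big\|_r^2\le a^2+(r-1)b^2+(r-1)^2c^2 .
\]
\end{thm}

\begin{thm}[Stein \cite{Ste56}]\label{ThmStein}
Let $S_z$ be linear maps from Euclidean $\bC^d$ to the functions on a finite probability space. Suppose that they are entire in $z$ and bounded on the strip $0\le\Re z\le1$, and that $S_z$ is a contraction into $L^{r_j}$ whenever $\Re z=j$, for $j=0,1$. Then for $0\le\vartheta\le1$ the map $S_\vartheta$ is a contraction into $L^r$, where $1/r=(1-\vartheta)/r_0+\vartheta/r_1$.
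\end{thm}

\begin{thm}[Beckner \cite{Bec75}]\label{ThmBeckner}
Let $1<\al\le2$ and $g\in L^1(\bR^n)\cap L^\al(\bR^n)$, and put $\hat g(\xi)=\int g(x)e^{-2\pi i\xi\cdot x}dx$. Then $\|\hat g\|_q\le(\al^{1/\al}/q^{1/q})^{n/2}\|g\|_\al$.
\end{thm}

\begin{thm}[Local limit theorem; Platonov, see \cite{Pit97}]\label{ThmLLT}
There is an absolute constant $C$ with the following property. If $Z$ is a sum of independent $\{0,1\}$-valued random variables with mean $\mu$ and variance $v>0$, then $|\bP(Z=k)-\varphi_v(k-\mu)|\le C/v$ for all $k\in\bZ$.
\end{thm}

By the last theorem, the standardized binomial histogram converges to $\varphi$ uniformly. It therefore converges in $L^1$ and in every $L^\al$. Hence for $1<\al\le\infty$,
\begin{equation}\label{EqBinomAsym}
b_\al(h)=\tfrac12\log(c_\al h)+o(1)\qquad(h\to\infty).
\end{equation}

\section{Two and three users}
For $X\in\{0,1\}^n$ and $S\subseteq\{1,\ldots,n\}$, let $\hat X(S)=\bE(-1)^{\sum_{i\in S}X_i}$. Then $\hat X(\emptyset)=1$, and $X$ is uniform exactly when all other coefficients vanish.

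\begin{thm}\label{ThmSmall}
Let $1<\al\le2$ and $h\in\{2,3\}$. Put $\sigma=\frac{2^\be-1}{2^\be+1}$ if $h=2$, and $\sigma=\frac{3^\be-1}{3^\al+1}$ if $h=3$. For every $n$ and every random $X\in\{0,1\}^n$,
\begin{equation}\label{EqStab}
H_\al(X^{(h)})\le n\,b_\al(h)-\frac{hq}2\log\sum_S\sigma^{|S|}\hat X(S)^2 .
\end{equation}
In particular $M_\al(h)=b_\al(h)$, and the uniform distribution is the unique maximizer in every dimension.
\end{thm}

Throughout this section $1<\al\le2$.

\subsection{Reduction to one coordinate}
For $v\in\bC^{\{0,\ldots,h\}}$ define the polynomial
\[
Tv(\zeta)=\sum_{k=0}^h v(k)(1+\zeta)^{h-k}(1-\zeta)^k .
\]
Note that $Tp_h=1$.

\begin{defn}
A certificate for $(h,\al)$ is a finitely supported complex random variable $\zeta$ with $\bE\zeta=0$ such that
\begin{equation}\label{EqCert}
\big(\bE|Tv(\zeta)|^2\big)^{1/2}\le\frac{\|v\|_\al}{\|p_h\|_\al}\qquad\text{for all }v\in\bC^{\{0,\ldots,h\}}.
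\end{equation}
\end{defn}

\begin{lemma}\label{LemmaCert}
If $\zeta$ is a certificate for $(h,\al)$, then \eqref{EqStab} holds for all $n$ and $X$ with $\sigma=\bE|\zeta|^2$.
\end{lemma}
\begin{proof}
Let $\zeta_1,\ldots,\zeta_n$ be independent copies of $\zeta$, and let $\|\cdot\|_2$ be the $L^2$ norm with respect to them. We claim that
\begin{equation}\label{EqTensor}
\|T^{\otimes n}P\|_2\le\|P\|_\al/\|p_h\|_\al^n
\end{equation}
for every $P:\{0,\ldots,h\}^n\to\bC$. Let $G_k=T^{\otimes(n-1)}P(\cdot,k)$. Apply \eqref{EqCert} to $\zeta_n$, and then the triangle inequality in $L^{2/\al}$. This gives
\[
\|p_h\|_\al\,\|T^{\otimes n}P\|_2\le\Big\|\Big(\sum_k|G_k|^\al\Big)^{1/\al}\Big\|_2\le\Big(\sum_k\|G_k\|_2^\al\Big)^{1/\al},
\]
and \eqref{EqTensor} follows by induction.

Now let $P$ be the mass function of $X^{(h)}$, and put
\[
F=\bE_X\prod_{i=1}^n(1+\zeta_i)^{1-X_i}(1-\zeta_i)^{X_i}=\sum_S\hat X(S)\prod_{i\in S}\zeta_i .
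\]
The $h$ summands are independent and have the same law, so $T^{\otimes n}P=F^h$. The monomials $\prod_{i\in S}\zeta_i$ are orthogonal because $\bE\zeta=0$. By Jensen's inequality,
\[
\frac{\|P\|_\al}{\|p_h\|_\al^n}\ge\big(\bE|F|^{2h}\big)^{1/2}\ge\big(\bE|F|^2\big)^{h/2}=\Big(\sum_S\sigma^{|S|}\hat X(S)^2\Big)^{h/2}.
\]
Apply $-q\log$ to both sides.
\end{proof}

\subsection{A hypercontractive inequality}
Define $\omega(r)$ for $r\ge2$ by two requirements: $\omega(r)=r-1$ at even integers, and $\ln\omega(r)$ is an affine function of $1/r$ between consecutive even integers.

\begin{lemma}\label{LemmaHyper}
Let $e_1$ be a symmetric real random variable with $\bE e_1^2=1$ and $\bE e_1^4\le3$. Suppose that $|e_1|$ takes exactly two values, and that the larger one has probability $w\in[\frac1{10},\frac12]$. Put $e_2=(e_1^2-1)/(\bE e_1^4-1)^{1/2}$. If $0\le u\le1/\omega(q)$, then every complex function $L$ of $e_1$ satisfies
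\[
|\bE L|^2+u\,|\bE Le_1|^2+u^2\,|\bE Le_2|^2\le\|L\|_\al^2 .
\]
\end{lemma}
\begin{proof}
We compare moments with those of $g_1=G$ and $g_2=(G^2-1)/\sqrt2$, where $G$ is standard Gaussian. The variable $e_2$ takes two values and has mean $0$ and variance $1$. So
\[
e_2^2=1+\gamma e_2,\qquad \gamma=\frac{1-2w}{\sqrt{w(1-w)}}\in[0,\tfrac83].
\]
Put $m_j=\bE e_2^j$ and $\mu_j=\bE g_2^j$. Both sequences begin with $1,0,1$. The identity above and Gaussian integration by parts give
\[
m_{j+1}=\gamma m_j+m_{j-1},\qquad\mu_{j+1}=j(\sqrt2\mu_j+\mu_{j-1}).
\]
Since $2\sqrt2>8/3$, induction shows that $0\le m_j\le\mu_j$ for all $j$. Also $e_1^2=1+\kappa e_2$ with $0\le\kappa\le\sqrt2$, while $g_1^2=1+\sqrt2g_2$. Therefore
\[
0\le\bE e_1^ie_2^j\le\bE g_1^ig_2^j\qquad(i,j\ge0),
\]
where both expectations vanish for odd $i$ by symmetry.

Let $r$ be an even integer and $a,b,c\in\bC$. Expanding the $r$-th power and using Theorem \ref{ThmNelson}, we get
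\[
\|a+be_1+ce_2\|_r^2\le\big\||a|+|b|g_1+|c|g_2\big\|_r^2\le|a|^2+(r-1)|b|^2+(r-1)^2|c|^2 .
\]
Choose an even $r$ with $r\le q\le r+2$, and put $\omega_z=(r-1)^{1-z}(r+1)^z$. Apply Theorem \ref{ThmStein} with $r_0=r$ and $r_1=r+2$ to
\[
S_z(a,b,c)=a+\omega_z^{-1/2}be_1+\omega_z^{-1}ce_2 .
\]
Since $u\le1/\omega(q)$, it follows that $(a,b,c)\mapsto a+\sqrt u\,be_1+u\,ce_2$ is a contraction from $\bC^3$ to $L^q$. Its adjoint is a contraction from $L^\al$ to $\bC^3$, which is the claim.
\end{proof}

Interpolation loses something, since the Gaussian value $q-1$ is replaced by $\omega(q)$. The next lemma shows that we can afford this loss.

\begin{lemma}\label{LemmaU}
Let $u_2=2^\be-1$ and $u_3=3(3^\be-1)/(3^\be+3)$. Then $u_2\le u_3\le1/\omega(q)$.
\end{lemma}
\begin{proof}
Put $x=1-\be\in[0,1)$. Then $u_j=(1-v_j)/(1+v_j)$, where $v_2=2^x-1$ and $v_3=(3^x-1)/2$. Concavity of $t\mapsto t^x$ gives $v_2\ge v_3$, so $u_2\le u_3$.

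Suppose first that $q\le4$, that is, $x\le2/3$. Put $t=x\ln3$, so that $2v_3=e^t-1$. Then
\[
\ln\frac1{u_3}\ge2v_3+\frac{(2v_3)^3}{12}\ge t\Big(1+\frac t2+\frac{t^2}4+\frac{t^3}6\Big).
\]
On the other hand,
\[
\ln\omega(q)=\Big(2-\frac4q\Big)\ln3=\frac t{1-x/2}\le t\Big(1+\frac x2+\frac{x^2}4+\frac{3x^3}{16}\Big).
\]
The claim follows because $t\ge x$ and $(\ln3)^3/6>3/16$.

Now suppose that $q\ge4$, that is, $\be\le1/3$. The derivative of $u_3$ with respect to $\be$ is $12\cdot3^\be\ln3/(3^\be+3)^2$, which increases on $[0,1]$. So $u_3$ is convex in $\be$. It vanishes at $\be=0$, and it is less than $3/10$ at $\be=1/3$ because $3^{1/3}<13/9$. Hence $u_3\le\frac9{10}\be$.

Write $1/q=(1-\vartheta)/r+\vartheta/(r+2)$ with $r\ge4$ even and $0\le\vartheta\le1$. By AM-GM,
\[
\omega(q)\le r+2\vartheta-1=q-1+\frac{4\vartheta(1-\vartheta)}{r+2-2\vartheta}\le q-1+\frac14\le\frac{13}{12}(q-1)=\frac{13}{12\be}.
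\]
Thus $u_3\,\omega(q)\le39/40$.
\end{proof}

\subsection{Construction of certificates}
\begin{proof}[Proof of Theorem \ref{ThmSmall}]
By Lemma \ref{LemmaCert}, it is enough to find a certificate with $\bE|\zeta|^2=\sigma$. Write $v=p_hL$, and regard $L$ as a function of $y=h-2k$. For $j\ge0$ put
\[
m_j=\tfrac12\big(L(j)+L(-j)\big),\qquad d_j=\tfrac12\big(L(j)-L(-j)\big).
\]
Let $e_1=y/(\bE_Qy^2)^{1/2}$, and define $e_2$ as in Lemma \ref{LemmaHyper}. By \eqref{EqTilt}, we need to show that $\bE|Tv(\zeta)|^2\le\|L\|_{L^\al(Q)}^2$.

\emph{Case $h=2$.} Put $\theta=2^\be$. Then
\[
w=Q(|y|=2)=\frac1{1+\theta}\in[\tfrac13,\tfrac12],\qquad \bE_Qe_1^4=\frac1w\le3,
\]
so Lemma \ref{LemmaHyper} applies. We have
\[
Tv(\zeta)=\frac{1+\zeta^2}2m_2+\frac{1-\zeta^2}2m_0+\zeta d_2 .
\]
Let $\zeta=\pm i\sqrt\sigma$ with equal probabilities. Since $(1-\sigma)/2=w$, the first two terms add up to $\bE_QL$. Also $\bE_QLe_1=\sqrt w\,d_2$ and $\sigma/w=u_2$. Therefore
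\[
\bE|Tv(\zeta)|^2=|\bE_QL|^2+u_2|\bE_QLe_1|^2 .
\]
Lemmas \ref{LemmaHyper} and \ref{LemmaU} finish this case.

\emph{Case $h=3$.} Put $\theta=3^\be$. Then
\[
w=Q(|y|=3)=\frac1{1+3\theta}\in[\tfrac1{10},\tfrac14],\qquad\bE_Qy^2=3w(\theta+3),
\]
and
\[
\bE_Qe_1^4=\frac{(27+\theta)(1+3\theta)}{3(\theta+3)^2}\le3 .
\]
The last inequality is equivalent to $6\theta^2-28\theta+54\ge0$, which holds for all real $\theta$. So Lemma \ref{LemmaHyper} applies again. We have
\[
Tv(\zeta)=\frac{(1+3\zeta^2)m_3+3(1-\zeta^2)m_1}4+\zeta\,\frac{(3+\zeta^2)d_3+3(1-\zeta^2)d_1}4 .
\]
Note that $\sigma=(\theta-1)w\le u_3$. Let $\zeta$ take each of the values $\pm i\sqrt{u_3}$ with probability $\sigma/(2u_3)$, and let $\zeta=0$ otherwise. The identities
\[
\frac{1-3\sigma}4=w,\qquad3-u_3=\frac{12}{\theta+3},\qquad3(1+u_3)=\frac{12\theta}{\theta+3}
\]
show that, on the support of $\zeta$,
\[
Tv(\zeta)=\bE_QL+\frac{3\zeta}{\theta+3}(d_3+\theta d_1)+\frac34(\zeta^2+\sigma)(m_3-m_1).
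\]
The variables $1$, $\zeta$ and $\zeta^2+\sigma$ are orthogonal, with
\[
\bE|\zeta|^2=\sigma,\qquad\bE|\zeta^2+\sigma|^2=\sigma(u_3-\sigma)=\frac{8\theta(\theta-1)^2w^2}{\theta+3}.
\]
Moreover,
\[
|\bE_QLe_1|^2=\frac{3w}{\theta+3}|d_3+\theta d_1|^2,\qquad|\bE_QLe_2|^2=3\theta w^2|m_3-m_1|^2 .
\]
Substituting these expressions gives
\[
\bE|Tv(\zeta)|^2=|\bE_QL|^2+u_3|\bE_QLe_1|^2+\frac{\theta+3}6\,u_3^2\,|\bE_QLe_2|^2 .
\]
Since $\theta\le3$, Lemmas \ref{LemmaHyper} and \ref{LemmaU} complete the proof.
\end{proof}

\begin{rmk}\label{RmkFour}
For $h=4$ and $\al$ close to $1$, no certificate is supported on the imaginary axis. Indeed, \eqref{EqCert} is an equality at $v=p_4$. Differentiating there shows that $\Re\,\bE(1+\zeta)^{4-k}(1-\zeta)^k$ is proportional to $\binom4k^\be$. For $\zeta=i\tan(t/2)$ the integrand is $|1+\zeta|^4e^{i(2-k)t}$. After reweighting we get a random angle $t$ with $\bE\cos t=(2/3)^\be$ and $\bE\cos2t=6^{-\be}$. Since $6>(3/2)^4$, this contradicts $1-\cos2t\le4(1-\cos t)$ for small $\be$.
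\end{rmk}

\section{Any number of users}
For general $h$ we use an inequality that is tight at the Gaussian distribution rather than at the binomial. The resulting loss is at most the entropy contributed by one more user.

\begin{thm}\label{ThmAll}
Let $1<\al\le2$ and $h\ge2$. For every $n$ and every random $X\in\{0,1\}^n$,
\[
H_\al(X^{(h)})\le n\,b_\al(h+1).
\]
Moreover, $M_\al(h)$ and $b_\al(h)$ both equal $\frac12\log(c_\al h)+O(1/h)$, with an absolute implied constant.
\end{thm}

We compare both sides with
\[
\Lambda(m)=\frac12\log\Big(c_\al\Big(m+\frac13-\frac1\al\Big)\Big).
\]
We will need the Wallis integral
\[
W(r)=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^rt\,dt=\frac{\Gamma(\frac{r+1}2)}{\sqrt\pi\,\Gamma(\frac r2+1)}.
\]
It is decreasing and log-convex, and $W(r)W(r+1)=2/(\pi(r+1))$. Hence for $r\ge1$,
\begin{equation}\label{EqWallis}
\frac2{\pi(r+1)}\le W(r)^2\le W(r-\tfrac12)W(r+\tfrac12)=\frac2{\pi(r+\frac12)}.
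\end{equation}

\begin{lemma}\label{LemmaUpper}
For $1<\al\le2$ and $h\ge1$ we have $M_\al(h)\le\Lambda(h+1)$.
\end{lemma}
\begin{proof}
Let $P$ be the mass function of $X^{(h)}$. Let $g$ be the density of $X^{(h)}+U$, where $U$ is independent and uniform on $[-\frac12,\frac12]^n$. Then $\|g\|_\al=\|P\|_\al$. With $\sinc t=(\sin t)/t$,
\[
\|\hat g\|_q^q=\int_{\bR^n}\big|\bE e^{-2\pi i\xi\cdot X}\big|^{hq}\prod_{j=1}^n|\sinc(\pi\xi_j)|^q\,d\xi .
\]
The right side is a convex function of the law of $X$. It does not change when a coordinate $X_j$ is replaced by $1-X_j$, as the substitution $\xi_j\mapsto-\xi_j$ shows. The average of any law over all these reflections is uniform, so the uniform law is a minimizer.

For $|t|<\pi/2$ we have the classical inequality $(\sinc t)^3\ge\cos t$. To see it, write $\ln\sinc t=-\sum_{j\ge1}a_jt^{2j}$ with $a_j>0$, and note that $\ln\cos t=-\sum_{j\ge1}(4^j-1)a_jt^{2j}$. Therefore
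\[
\|\hat g\|_q^q\ge\Big(\int_{-1/2}^{1/2}\cos^{hq}(\pi\xi)\sinc^q(\pi\xi)\,d\xi\Big)^n\ge W\big((h+\tfrac13)q\big)^n .
\]
By Theorem \ref{ThmBeckner} and \eqref{EqWallis},
\[
\frac{H_\al(X^{(h)})}n=-\frac qn\log\|g\|_\al\le\frac12\log\Big(\frac{\al^{1/\be}}q\cdot\frac\pi2\big((h+\tfrac13)q+1\big)\Big).
\]
The right side equals $\Lambda(h+1)$, because $1/q=1-1/\al$.
\end{proof}

\begin{lemma}\label{LemmaLower}
For $1<\al\le2$ and $m\ge4$ we have $b_\al(m)\ge\Lambda(m)$.
\end{lemma}
\begin{proof}
Put $y=m-2k$ and $m_*=(m+2)^2/(m+3)$, so that $m_*\ge m+1$. The trapezoid rule for a convex function gives
\[
\sum_{j\ge1}\frac1{(m+2j)^2}\ge\frac1{2(m+2)}+\frac1{2(m+2)^2}=\frac1{2m_*}.
\]
By the duplication and product formulas for the Gamma function,
\[
p_m(k)=W(m)\prod_{j\ge1}\Big(1-\frac{y^2}{(m+2j)^2}\Big)\le W(m)\,e^{-y^2/(2m_*)} .
\]
Let $Y$ be a sum of $m$ independent uniform signs, and put $a=\be/m_*$. Then
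\[
2^{-\be b_\al(m)}=\sum_kp_m(k)^{1+\be}\le W(m)^\be\,\bE e^{-aY^2/2}.
\]
Let $G$ be standard Gaussian. We use $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$, together with $\bP(|G|>t)\le e^{-t^2/2}$, to get
\[
\bE e^{-aY^2/2}=\bE\cos^m(\sqrt a\,G)\le(1+am)^{-1/2}+e^{-\pi^2/(8a)} .
\]
The last term is at most $e^{-(m+1)/\be}\le\be e^{-m-1}$, and $1+am\le2$. So
\[
\big(\bE e^{-aY^2/2}\big)^{-2/\be}\ge(1+am)^{1/\be}\big(1+\sqrt2\,\be e^{-m-1}\big)^{-2/\be}\ge(1+am)^{1/\be}(1-3e^{-m-1}).
\]
By Bernoulli's inequality,
\[
(1+am)^{1/\be}=\al^{1/\be}\Big(1-\frac{\be(m+4)}{\al(m+2)^2}\Big)^{1/\be}\ge\al^{1/\be}\Big(1-\frac{m+4}{\al(m+2)^2}\Big).
\]
Also $(m+\frac12)(m+4)\le\frac{49}{48}(m+2)^2$, as this is equivalent to $(m-10)^2\ge0$. Combining these bounds with \eqref{EqWallis} gives
\[
\frac{2^{2b_\al(m)}}{c_\al}\ge m+\frac12-\frac1\al-\frac1{48}-3\Big(m+\frac12\Big)e^{-m-1}.
\]
For $m\ge4$ we have $3(m+\frac12)e^{-m-1}<\frac1{10}$. The lemma follows because $\frac1{48}+\frac1{10}<\frac16$.
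\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmAll}]
For $h\ge4$ the two lemmas give
\begin{equation}\label{EqChain}
\Lambda(h)\le b_\al(h)\le M_\al(h)\le\Lambda(h+1)\le b_\al(h+1),
\end{equation}
which implies both statements. For $h\le3$ we use Theorem \ref{ThmSmall} and the inequality $b_\al(h)\le b_\al(h+1)$. The latter holds because convolution with a probability distribution does not increase the $\ell^\al$ norm.
\end{proof}

\section{Beating the uniform distribution}
In this section we show that both hypotheses of Theorem \ref{ThmSmall}, a common law and $\al\le2$, are needed. We then show that above order two even the approximate statement of Theorem \ref{ThmAll} fails for large $h$.

\subsection{Small perturbations}
\begin{prop}\label{PropPerturb}
Let $h\ge2$.
\begin{enumerate}
\item If $2<\al<\infty$, then $M_\al(h)>b_\al(h)$.
\item If $1<\al<\infty$, there are independent $X_1,\ldots,X_h\in\{0,1\}^2$, not identically distributed, with $H_\al(X_1+\cdots+X_h)>2b_\al(h)$.
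\end{enumerate}
\end{prop}
\begin{proof}
Give user $j$ the mass function $2^{-n}(1+\ep_j(-1)^{x_1+\cdots+x_n})$. Let $\xi_1,\ldots,\xi_h$ be independent uniform signs, and put $r_k(y)=\bE(\xi_1\cdots\xi_k\mid\sum_j\xi_j=y)$. The sum of the users' words has mass function $p_h^{\otimes n}L$, where
\[
L=\sum_{J\subseteq\{1,\ldots,h\}}\ \prod_{j\in J}\ep_j\prod_{i=1}^nr_{|J|}(y_i).
\]
We have $r_1=y/h$ and $r_2=(y^2-h)/(h(h-1))$. With $V=\bE_Qy^2$, it follows that
\[
\bE_Qr_1=0,\qquad \tau:=\bE_Qr_1^2=\frac V{h^2},\qquad\rho:=-\bE_Qr_2=\frac{h-V}{h(h-1)}.
\]
The derivative of $V$ with respect to $\al$ is the covariance of $y^2$ and $\ln p_h$ under $Q$. It is negative, since $p_h$ is strictly decreasing in $|y|$. At $\al=1$ we have $V=h$. At $\al=2$ the law $Q$ is hypergeometric, and $V=h^2/(2h-1)$. Hence $\rho>0$ for $\al>1$, and $\rho>\tau$ for $\al>2$.

For (1), take all $\ep_j=\ep$ and take $n$ odd. Then
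\[
\bE_{Q^{\otimes n}}L^\al=1+\frac{\al\ep^2}2\big(\be h^2\tau^n-h(h-1)\rho^n\big)+O(\ep^3).
\]
This is less than $1$ if we choose $n$ large and then $\ep$ small.

For (2), take $n=2$, $\ep_1=-\ep_2=\ep$, and all other $\ep_j=0$. Then $L=1-\ep^2r_2(y_1)r_2(y_2)$, so
\[
\bE_{Q^{\otimes2}}L^\al=1-\al\rho^2\ep^2+O(\ep^4).
\]
This is less than $1$ for small $\ep$. In both cases \eqref{EqTilt} gives the claim.
\end{proof}

\subsection{Noisy simplex codes}
\begin{thm}\label{ThmGap}
For every $2<\al\le\infty$ there is $\Delta>0$ such that $M_\al(h)\ge b_\al(h)+\Delta$ for all sufficiently large $h$. The bound is attained by a distribution in dimension $n=\Theta_\al(h)$.
\end{thm}

We describe the distribution in $\pm1$ notation, which does not affect entropies. Let $K$ be a power of two, and put $n=K-1$ and $\lm=h/K$. Delete the constant column of the Sylvester Hadamard matrix of order $K$, and call the rows $w_1,\ldots,w_K\in\{\pm1\}^n$. The map
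\[
A:\bR^K\to\bR^n,\qquad Av=K^{-1/2}\sum_av_aw_a,
\]
sends the all-ones vector $\one$ to zero and is an isometry from $\one^\perp$ onto $\bR^n$.

To sample $X$, choose a row uniformly, and multiply its entries by independent signs of mean $1/\sqrt2$. Let $N_a$ be the number of users who choose row $a$. The vector $N=(N_1,\ldots,N_K)$ is multinomial with mean $\lm\one$. We will keep $\lm$ bounded, so that the coordinates of $N$ remain skewed as $h\to\infty$.

We first replace the noise by Gaussian noise. Let $U$ be independent and uniform on $[-1,1]^n$, and let $f$ be the density of $(X^{(h)}+U)/\sqrt h$. Since $X^{(h)}$ lies in a coset of $2\bZ^n$,
\begin{equation}\label{EqScale}
H_\al(X^{(h)})=\frac n2\log\frac h4-q\log\|f\|_\al .
\end{equation}

\begin{lemma}\label{LemmaGauss}
Let $g$ be the density of $(N-\lm\one)/\sqrt{2\lm}+G/\sqrt2$, where $G$ is an independent standard Gaussian vector in $\bR^K$. There are numbers $\eta_h\to0$, depending only on $h$, such that
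\[
\|f\|_\al\le(1+\eta_h)^n\,\|g\|_\al/\|\varphi_{1/2}\|_\al .
\]
\end{lemma}
\begin{proof}
Given $N$, the coordinates $S_i$ of $X^{(h)}$ are independent. Each is a sum of $h$ independent signs with means $\pm1/\sqrt2$. Its variance is $h/2$ and its mean is $\mu_i=\sqrt h\,(AN)_i/\sqrt{2\lm}$. Let $f_i$ be the conditional density of $(S_i+U_i-\mu_i)/\sqrt h$. By Theorem \ref{ThmLLT}, $\|f_i-\varphi_{1/2}\|_\infty=O(h^{-1/2})$ uniformly in $i$ and $N$.

For a tail bound, fix a possible value $s$ of $S_i$, and tilt the signs exponentially with parameter $t=(s-\mu_i)/h\in[-2,2]$. The tilted signs have variances bounded below, so by Theorem \ref{ThmLLT} the tilted probability of $s$ is $O(h^{-1/2})$. Hoeffding's lemma gives $\bE(e^{t(S_i-\mu_i)}\mid N)\le e^{ht^2/2}$. Hence
\[
\bP(S_i=s\mid N)=O\big(h^{-1/2}e^{-(s-\mu_i)^2/(2h)}\big),
\]
and so $f_i(x)=O(e^{-x^2/3})$. This tail decays faster than $\varphi_2$. The two estimates together give
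\[
f_i\le\varphi_{1/2}+\eta_h\varphi_2=\varphi_{1/2}*(\delta_0+\eta_h\varphi_{3/2})
\]
for some $\eta_h\to0$, where $\delta_0$ is the point mass at zero.

Let $\nu$ be the law of $AN/\sqrt{2\lm}$. Take the product over $i$, average over $N$, and apply Young's inequality. This yields $\|f\|_\al\le(1+\eta_h)^n\|\nu*\varphi_{1/2}^{\otimes n}\|_\al$. Finally, $N-\lm\one$ lies in $\one^\perp$. So in suitable orthonormal coordinates, $g=(\nu*\varphi_{1/2}^{\otimes n})\otimes\varphi_{1/2}$.
\end{proof}

The next lemma is an Edgeworth computation of the kind carried out in \cite{BM18}. We include the proof because our variable is not a normalized sum of copies of one fixed summand.

\begin{lemma}\label{LemmaEdge}
Let $2<\al\le\infty$, $r=1/q$, $\delta=r/4$ and $\ep=(2\lm)^{-1/2}$. Let $\psi$ be the density of $\ep(Z-\bE Z)+G/\sqrt2$, where $Z$ is Poisson with mean $\lm+\delta$ and $G$ is an independent standard Gaussian variable. As $\lm\to\infty$,
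\[
\delta^2\ep^2+\ln\frac{\|\psi\|_\al}{\|\varphi\|_\al}=-\frac{r(2r-1)}{48}\ep^2+o(\ep^2).
\]
\end{lemma}
\begin{proof}
The characteristic function of $\psi$ is
\[
\exp\Big(-\frac{t^2}4+\Big(\frac12+\delta\ep^2\Big)\frac{e^{i\ep t}-1-i\ep t}{\ep^2}\Big).
\]
It is smooth in $\ep\in[0,1]$, and each $\ep$-derivative is bounded by a polynomial in $|t|$ times $e^{-t^2/4}$. So its Taylor expansion holds in $L^1\cap L^2$. Let $\He_j$ be the monic Hermite polynomials for $\varphi$. Fourier inversion gives
\[
\psi=\varphi\cdot\Big(1+\frac\ep{12}\He_3+\ep^2\Big(\frac\delta2\He_2+\frac{\He_4}{48}+\frac{\He_6}{288}\Big)\Big)+O(\ep^3)
\]
in $L^2\cap L^\infty$, and hence in $L^\al$.

Suppose that $\al$ is finite. The density proportional to $\varphi^\al$ is $\varphi_{1-r}$. Under it, $\bE\He_3=0$ and $\bE\He_{2j}=(2j-1)!!\,(-r)^j$. Since $\He_3^2=\He_6+9\He_4+18\He_2+6$, we also have
\[
\bE\He_3^2=(1-r)(15r^2-12r+6).
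\]
The functional $\psi\mapsto\int|\psi|^\al$ is twice continuously differentiable on $L^\al$, and $\be=r/(1-r)$. Expanding it to second order gives
\begin{align*}
\ln\frac{\|\psi\|_\al}{\|\varphi\|_\al}
&=\ep^2\Big(-\frac{\delta r}2+\frac{r^2}{16}-\frac{15r^3}{288}+\frac\be{288}\bE\He_3^2\Big)+o(\ep^2)\\
&=\ep^2\Big(-\frac{\delta r}2+\frac{r^2}{16}-\frac{r(2r-1)}{48}\Big)+o(\ep^2).
\end{align*}

For $\al=\infty$, the main term in the expansion of $\psi$ has its maximum at $x=-\ep/4+O(\ep^2)$. The value there is
\[
\varphi(0)\Big(1+\ep^2\Big(\frac1{32}-\frac\delta2+\frac1{16}-\frac{15}{288}\Big)\Big)+O(\ep^3),
\]
which gives the same formula with $r=1$. In both cases the lemma follows from $\delta^2-\delta r/2+r^2/16=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmGap}]
Keep the notation of Lemma \ref{LemmaEdge}. The law of $N$ is that of $K$ independent Poisson variables of mean $\lm+\delta$, conditioned on their sum being $h$. Using $h!\le e\sqrt h\,(h/e)^h$, the conditioning event has probability at least
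\[
\frac1{e\sqrt h}\exp\big(-K(\delta-\lm\ln(1+\delta/\lm))\big)\ge\frac{e^{-K\delta^2\ep^2}}{e\sqrt h}.
\]
So $g$ is bounded pointwise by $e\sqrt h\,e^{K\delta^2\ep^2}$ times a translate of $\psi^{\otimes K}$. Thus
\[
\|g\|_\al\le e\sqrt h\,\big(e^{\delta^2\ep^2}\|\psi\|_\al\big)^K .
\]

Since $\al>2$, we have $r>1/2$. By Lemma \ref{LemmaEdge}, there are $\lm_0$ and $c>0$, depending only on $\al$, such that
\[
e^{\delta^2\ep^2}\|\psi\|_\al\le2^{-c}\|\varphi\|_\al\qquad\text{for all }\lm\in[\lm_0,2\lm_0].
\]
For each large $h$, choose a power of two $K$ with $h/K$ in this interval. Lemma \ref{LemmaGauss} and \eqref{EqScale} give
\[
\frac{H_\al(X^{(h)})}n\ge\frac12\log\frac h4-q\log\|\varphi\|_\al+qc-o(1)=\frac12\log(c_\al h)+qc-o(1).
\]
By \eqref{EqBinomAsym}, we may take $\Delta=qc/2$.
\end{proof}

Theorems \ref{ThmAll} and \ref{ThmGap} together locate the transition.

\begin{coro}
Let $1<\al\le\infty$. Then $M_\al(h)-b_\al(h)\to0$ as $h\to\infty$ if and only if $\al\le2$.
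\end{coro}

\section{List-decoding with a moment constraint}
A $B_h$-code requires the decoder's list to have size one for every output, and a $B_h[g]$-code requires size at most $g$. Here we constrain a moment of the list size instead. For single-user channels this leads to the listsize capacity; see Bunte and Lapidoth \cite{BL14}.

\begin{defn}
A codebook is a family $v_1,\ldots,v_t\in\{0,1\}^n$, and its rate is $(\log t)/n$. The $h$ users choose indices independently and uniformly, and $Y$ is the sum of the chosen words. Let $\cL(Y)$ be the number of multisets of $h$ indices whose words add up to $Y$. For $s>0$, the listsize capacity $C_h(s)$ is the supremum of the limiting rates of sequences of codebooks with $n\to\infty$ and $\bE\,\cL(Y)^s\to1$.
\end{defn}

\begin{thm}\label{ThmList}
For $0<s\le1$,
\[
C_2(s)=1-\frac1{2s}\log\frac{1+2^s}2,\qquad C_3(s)=1-\frac1{3s}\log\frac{1+3^{1+s}}4 .
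\]
For $0<s\le1$ and every $h\ge2$, we have $b_{1+s}(h)\le h\,C_h(s)\le b_{1+s}(h+1)$. In particular,
\[
h\,C_h(s)=\frac12\log\frac{\pi h}2+\frac{\log(1+s)}{2s}+O(1/h).
\]
\end{thm}

For the lower bound we must rule out collisions among fewer than $h$ users. This needs a monotonicity property.

\begin{lemma}\label{LemmaMono}
For $1<\al\le2$, the ratio $b_\al(d)/d$ is decreasing in $d\ge1$.
\end{lemma}
\begin{proof}
We have $b_\al(1)=1$. The bounds $b_2(d)\le b_\al(d)\le b_1(d)$ give
\[
b_\al(2)\in[1.41,1.5],\qquad b_\al(3)\in[1.67,1.82],\qquad b_\al(4)\in[1.87,2.04].
\]
So the ratio decreases up to $d=4$. For $d\ge4$, \eqref{EqChain} gives
\[
d\big(b_\al(d+1)-b_\al(d)\big)\le d\big(\Lambda(d+2)-\Lambda(d)\big)\le\frac{d\log e}{d-2/3}<1.74<b_\al(d).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmList}]
Put $\al=1+s$. By Theorems \ref{ThmSmall} and \ref{ThmAll}, it is enough to prove that
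\[
b_\al(h)\le h\,C_h(s)\le M_\al(h).
\]
For the upper bound, let $X$ be the word with a uniformly chosen index. Then $Y$ has the law of $X^{(h)}$, and $\bP(Y=y)\le h!\,t^{-h}\cL(y)$. Hence
\[
2^{-snM_\al(h)}\le\sum_y\bP(Y=y)^{1+s}\le(h!\,t^{-h})^s\,\bE\,\cL(Y)^s .
\]
Taking logarithms and letting $n\to\infty$ gives $h\,C_h(s)\le M_\al(h)$.

For the lower bound, put $R_0=b_\al(h)/h$ and fix $0<R<R_0$. Choose $t=\lceil2^{Rn}\rceil$ words independently and uniformly. Let $I$ be the transmitted multiset, and let $h-m$ be the number of distinct indices in it. A given value of $m$ occurs with probability $O(t^{-m})$.

Every multiset $J\ne I$ in the list gives a relation
\begin{equation}\label{EqRel}
\sum_{i\in D}a_iv_i=\sum_{j=1}^dc_jv_{l_j}.
\end{equation}
Here $D$ is the set of indices of $I$ whose multiplicity in $J$ is different, and $a_i\ne0$ is the multiplicity in $I$ minus that in $J$. The distinct indices $l_1,\ldots,l_d$ are those of $J$ outside $I$, and $c_j\ge1$ are their multiplicities. With $k=|D|$, we have
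\[
k\ge1,\qquad d\le\sum_jc_j=\sum_ia_i\le k+m .
\]
Given $I$, there are only boundedly many shapes $(D,a,d,c)$. For a fixed shape, let $Z$ count the tuples $(l_1,\ldots,l_d)$ that satisfy \eqref{EqRel}. Since $s\le1$, we have $\cL(Y)^s\le1+\sum Z^s$, where the sum is over shapes.

Let $P_a$ and $P_c$ be the laws of one coordinate of the left and right sides of \eqref{EqRel}. Condition on the transmitted words, apply Jensen's inequality, and then apply H\"older's inequality. This gives
\[
\bE(Z^s\mid I)\le t^{ds}\Big(\sum_xP_a(x)P_c(x)^s\Big)^n\le t^{ds}\big(\|P_a\|_\al\|P_c\|_\al^s\big)^n .
\]
The law of a sum of $k$ independent uniform bits with nonzero integer weights is majorized by $p_k$; see Erd\H os \cite{Erd45} or the proof of \cite[Lemma 4.9]{Gu18}. (Changing the sign of a weight only translates the law.) With Lemma \ref{LemmaMono}, this yields
\[
\|P_a\|_\al\le2^{-skR_0/\al},\qquad\|P_c\|_\al\le2^{-sdR_0/\al}.
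\]
So each value of $m$ and each shape contribute $O(2^{nE})$ to the average of $\cL(Y)^s-1$, where
\begin{align*}
E&=-mR+dsR-\frac s\al(k+sd)R_0\\
&=R\Big(\frac s\al(d-k)-m\Big)-\frac s\al(k+sd)(R_0-R).
\end{align*}
Since $d-k\le m$ and $k\ge1$, we have $E<0$. The average of $\bE\,\cL(Y)^s$ over codebooks therefore tends to $1$, and so $C_h(s)\ge R$.
\end{proof}

\end{document}
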